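\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\M}{\mathbb M}
\newcommand{\Ls}{\mathcal L^*}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sgn}{sgn}

\title{Confined Gradient-Flow SDEs with State-Dependent Diffusivity\\ Are Identifiable Exactly Outside of Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guan et al.\ proved that the temporal marginals of a gradient-flow SDE determine its potential and its constant diffusivity exactly when they are not stationary. We show that the same criterion holds when the diffusivity is an unknown \emph{function} of the state. It holds in every dimension and for every initial distribution whenever the process is recurrent, in particular whenever it has a Gibbs distribution. No genericity assumption or rank condition is needed. Recurrence can be dropped on the line, and in the plane for smooth coefficients. It can also be dropped in every dimension unless the marginals continue analytically to all negative times, which never happens for a population released from a bounded region. Finally, an explicit example on the torus shows that the criterion fails if the drift is only required to be a gradient.
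\end{abstract}

\section{INTRODUCTION}

A population of cells or molecules is often modeled as a cloud of particles that descend a landscape while being shaken by noise \cite{weinreb,hashimoto,lavenant}. The standard model is
\begin{equation}\label{eq:constant}
\mathrm dX_t=-\nabla\Psi(X_t)\dd t+\sigma\dd W_t ,
\end{equation}
in which the noise has the same strength everywhere. In a heterogeneous medium this is too restrictive. Molecular kinetics, for instance, is commonly described by a free energy together with a position-dependent diffusivity \cite{hummer}. The corresponding \emph{gradient-flow} SDE is
\begin{equation}\label{eq:gf}
\mathrm dX_t=\bigl(\nabla D-D\nabla V\bigr)(X_t)\dd t+\sqrt{2D(X_t)}\dd W_t .
\end{equation}
Its marginals follow the Wasserstein gradient flow of $\int Vp+\int p\log p$ with mobility $D$ \cite{lisini}. Equation \eqref{eq:constant} is the special case $D=\sigma^2/2$, $V=\Psi/D$. When measurements are destructive, only the marginals $p_t$ of $X_t$ are available, so we ask:
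\begin{center}
\fbox{Q: \emph{When does one flow of marginals determine both fields $\nabla V(x)$ and $D(x)$?}}
\end{center}

For the model \eqref{eq:constant}, the answer was found by Guan, Janssen, Lanzetti, Terpin, Schiebinger and Robeva \cite[Theorem 3.2]{guan}:
\begin{equation}\label{eq:previous}
\boxed{(p_t)\text{ is non-stationary}\iff \nabla\Psi\text{ and the number }\sigma^2\text{ are identifiable.}}
\end{equation}
Their proof subtracts the Fokker--Planck equations of two candidates. Every marginal is then stationary for a ``residual'' SDE with diffusivity $\sigma_1^2-\sigma_2^2>0$, and such an SDE has at most one stationary distribution. When the diffusivities are functions, their difference can vanish and change sign, and there is no residual SDE. For state-dependent noise, Yu and Li \cite{yuli} prove identifiability for a comeager set of initial densities. That set depends on the unknown SDE, and their condition is only shown to be sufficient.

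\paragraph{Contributions.}
We prove that the criterion \eqref{eq:previous} survives when the unknown number is replaced by an unknown function. For every recurrent SDE \eqref{eq:gf} and every initial distribution, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:new}
\boxed{(p_t)\text{ is non-stationary}\iff \nabla V\text{ and the function }D\text{ are identifiable.}}
\end{equation}
The theorem also covers non-recurrent processes under each of three alternative hypotheses, one of which contains all of \eqref{eq:previous}. The main tool for non-recurrent processes is Theorem~\ref{thm:eternal}: whatever the drifts, two different diffusivities can only share marginals that continue to all negative times. Corollary~\ref{cor:one} lowers from three to one the number of marginals needed to select the true SDE from a countable list. Example~\ref{ex:torus} shows that \eqref{eq:new} is false on the torus for the other natural extension of \eqref{eq:constant}, namely $\mathrm dX_t=-\nabla\Psi(X_t)\dd t+\sigma(X_t)\dd W_t$.

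\section{MATHEMATICAL SETUP}

The state space $\M$ is $\R^d$ or $\T^d=(\R/2\pi\mathbb Z)^d$. In local arguments, functions on $\T^d$ are viewed as periodic functions on $\R^d$. We call the SDE
\[
\mathrm dX_t=b(X_t)\dd t+\sqrt{2D(X_t)}\dd W_t
\]
\emph{admissible} if $b$ and $\nabla D$ are Lipschitz and $0<\inf D\le\sup D<\infty$. Then $\nabla D$ is bounded and the SDE is well posed. The initial distribution $p_0$ is an arbitrary probability measure. The marginals solve, in the sense of distributions,
\begin{equation}\label{eq:FP}
\partial_tp=\Ls p:=\Delta(Dp)-\nabla\cdot(bp)=D\Delta p+\beta\cdot\nabla p+cp,
\end{equation}
where $\beta=2\nabla D-b$ and $c=\Delta D-\nabla\cdot b\in L^\infty$. An admissible SDE is a \emph{gradient-flow SDE} if $b=\nabla D-D\nabla V$ for some $V:\M\to\R$. In that case $\nabla V$ is locally Lipschitz with at most linear growth, and
\[
\Ls p=\nabla\cdot\bigl(D(\nabla p+p\nabla V)\bigr).
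\]
For constant $D$, these are the assumptions on the coefficients made in \cite{guan}.

We call a solution $f$ of \eqref{eq:FP} on an open time interval $I$ \emph{regular} if each $t\in I$ is the center of a complex disc to which $f$ extends holomorphically with values in $W^{2,q}(B)$, for all balls $B$ and all $q<\infty$. The disc must not depend on $B$ or $q$. Regular solutions are $C^1$ in $(t,x)$. The following facts are proved in Appendix~\ref{app:regular}.

\begin{lemma}[Regularity of marginals]\label{lem:regular}
Consider an admissible SDE.
\begin{enumerate}
\item[(i)] For $t>0$, the marginals have strictly positive densities and form a regular solution.
\item[(ii)] If a regular solution vanishes on a nonempty open set at one time, it vanishes identically.
\end{enumerate}
\end{lemma}

Apply (ii) to $t\mapsto\sum_jc_jp_{t_j+t}$, where all $t_j>0$. It follows that a finite linear combination of marginals that vanishes on a ball vanishes everywhere.

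We fix a set $\mathcal T\subset(0,\infty)$ of observation times with an accumulation point in $(0,\infty)$, for example $(0,T]$.

\begin{defn}[Identifiability]
Two SDEs, each with its initial distribution, \emph{share their marginals} if their marginals agree for all $t\in\mathcal T$. A gradient-flow SDE is \emph{identifiable} from its marginals if every gradient-flow SDE that shares them has the same $\nabla V$ and the same $D$.
\end{defn}

By Lemma~\ref{lem:regular}(i) and weak continuity at $t=0$, shared marginals agree for all $t\ge0$. We will use two properties of a flow of marginals.

\begin{defn}[Recurrent and eternal marginals]
The marginals are \emph{recurrent} if $\int_1^\infty p_t(B)\dd t=\infty$ for some ball $B$. They are \emph{eternal} if they extend to a regular solution on all of $\R$. The extension may take negative values for $t<0$.
\end{defn}

\begin{ex}[Confined populations and released populations]\label{ex:basic}
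The marginals are recurrent if $\M=\T^d$. They are also recurrent if $e^{-V}$ is integrable, since $p_t$ then converges to the Gibbs distribution.

If the marginals are eternal, then $p_0$ has a $C^1$ density, and it has full support by Lemma~\ref{lem:regular}(ii). So they are not eternal if $p_0$ has an atom, has a density with a jump, or vanishes on an open set. By uniqueness of analytic continuation, the same is true if $p_0$ evolved from such a distribution under the same SDE at an earlier time.
\end{ex}

On $\R^d$ we use cutoffs $\chi_R(x)=\chi(x/R)$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ on the unit ball. For $R\ge1$,
\begin{equation}\label{eq:cutoff}
(1+|x|)|\nabla\chi_R|+|\Delta\chi_R|\le C\,\mathbf 1_{\{|x|\ge R\}} .
\end{equation}
On $\T^d$ we take $\chi_R=1$, and all cutoff errors are zero.

\section{IDENTIFIABILITY RESULTS}

We begin with the necessity of non-stationarity, which is the rescaling argument of \cite[Proposition 3.1]{guan}.

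\begin{prop}[Equilibrium hides the time scale]\label{prop:stationary}
If $p_t=p_0$ for all $t\ge 0$, then the gradient-flow SDE is not identifiable.
\end{prop}

\begin{proof}
For $\alpha>0$, the process $X_{\alpha t}$ solves \eqref{eq:gf} with parameters $(V,\alpha D)$, and its marginals are $p_{\alpha t}=p_0$.
\end{proof}

For the converse, suppose that admissible SDEs $(b_1,D_1)$ and $(b_2,D_2)$ share the marginals $(p_t)$. Subtracting their Fokker--Planck equations gives the residual equation
\begin{equation}\label{eq:residual}
\nabla\cdot(\delta\nabla p_t+p_t\gamma)=0\quad(t>0),\qquad \delta=D_1-D_2,\quad\gamma=\nabla\delta-(b_1-b_2).
\end{equation}
We first treat equations of this form whose diffusivity is nonnegative but may vanish on an arbitrarily large set.

\begin{lemma}[Nonnegative residuals force equilibrium]\label{lem:positive}
Let $(p_t)$ be the marginals of an admissible SDE. Let $a\ge0$ be bounded and Lipschitz with $a\not\equiv0$, and let $\zeta$ be a measurable vector field with $|\zeta(x)|\le C(1+|x|)$. If $\nabla\cdot(a\nabla p_t+p_t\zeta)=0$ for all $t>0$, then $(p_t)$ is stationary.
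\end{lemma}

\begin{proof}
Write $j[f]=a\nabla f+f\zeta$. Fix $s,t>0$, and put $u=p_s/p_t\in C^1$, $F(u)=e^{-u}$ and $w=p_tF(u)$. The product rule gives
\[
j[w]=F'(u)\,j[p_s]+\bigl(F(u)-uF'(u)\bigr)j[p_t].
\]
Both fluxes on the right are locally bounded and divergence free. Hence
\[
\nabla\cdot j[w]=F''(u)\nabla u\cdot\bigl(j[p_s]-u\,j[p_t]\bigr)=a\,p_te^{-u}|\nabla u|^2 .
\]
We test this against $\chi_R$ and use $0\le w\le p_t$ and \eqref{eq:cutoff}:
\[
\int\chi_R\,a\,p_te^{-u}|\nabla u|^2=\int w\bigl(\nabla\cdot(a\nabla\chi_R)-\zeta\cdot\nabla\chi_R\bigr)\le C\int_{|x|\ge R}p_t\longrightarrow0 .
\]
So $u$ equals a constant $\kappa$ on a ball where $a>0$. By Lemma~\ref{lem:regular}(ii), $p_s=\kappa p_t$ everywhere, and $\kappa=1$ because both have mass one. Letting $s\to0$ gives $p_t=p_0$.
\end{proof}

\begin{theorem}[Identifiability with state-dependent diffusivity]\label{thm:main}
Suppose that two gradient-flow SDEs $(V_1,D_1)$ and $(V_2,D_2)$ share non-stationary marginals, and that at least one of the following holds:
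\begin{enumerate}
\item[(a)] the marginals are recurrent;
\item[(b)] the marginals of the first SDE are not eternal;
\item[(c)] $D_1-D_2$ does not change sign;
\item[(d)] $d=1$, or $d=2$ and both SDEs have $C^\infty$ coefficients.
\end{enumerate}
Then $D_1=D_2$ and $\nabla V_1=\nabla V_2$. In particular, a gradient-flow SDE with recurrent marginals is identifiable if and only if its marginals are not stationary.
\end{theorem}

\begin{proof}
The last sentence follows from case (a) and Proposition~\ref{prop:stationary}. We show that $\delta=0$ in each case, and then recover the potential.

\emph{Case (a).} We first prove that $\nabla V_1=\nabla V_2$. Let $g_T=\int_1^Tp_t\dd t$, and let $B$ be a ball with $g_T(B)\to\infty$. For any ball $K'$, the function $x\mapsto\mathbb P_x(X_1\in K')$ is positive and lower semicontinuous. It is therefore bounded below on any ball $K$, and the Markov property gives
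\[
g_T(K)\le C_{K,K'}\bigl(g_T(K')+1\bigr).
\]
Thus $g_T(K)\to\infty$ for every ball $K$, and the measures $g_T/g_T(B)$ are locally bounded. Along a sequence $T\to\infty$, they converge vaguely to a measure $\rho\ge0$ with $\rho(\overline B)\ge1$. For $i=1,2$ we have $\Ls_ig_T=p_T-p_1$, whose total variation is at most $2$. Hence
\[
\Ls_1\rho=\Ls_2\rho=0 .
\]
By Lemma~\ref{lem:bootstrap}, $\rho\in W^{2,q}_{\rm loc}$ for all $q<\infty$. The function $h_i=e^{V_i}\rho\ge0$ solves $D_i\Delta h_i+b_i\cdot\nabla h_i=0$, so it is $C^2$ by Schauder regularity. The $i$th generator maps $e^{-h_i}$ to $D_i|\nabla h_i|^2e^{-h_i}$. Since $0<e^{-h_i}\le1$, It\^o's formula, localization and monotone convergence give
\[
\int_0^\infty\!\!\int D_i|\nabla h_i|^2e^{-h_i}\,p_t\dd x\dd t\le1 .
\]
As $g_T(K)\to\infty$ for every ball, this forces $\nabla h_i=0$. So $\rho$ is a positive multiple of both $e^{-V_1}$ and $e^{-V_2}$, and $\nabla V_1=\nabla V_2=:\nabla V$.

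The residual equation now reads $\nabla\cdot(\delta Z_t)=0$, where $Z_t=\nabla p_t+p_t\nabla V\in W^{1,q}_{\rm loc}$. The function $|\delta|$ is Lipschitz, with gradient $\sgn(\delta)\nabla\delta$ almost everywhere. The product rule in Sobolev spaces gives
\begin{equation}\label{eq:flip}
\nabla\cdot(|\delta|Z_t)=\sgn(\delta)\bigl(\nabla\delta\cdot Z_t+\delta\,\nabla\cdot Z_t\bigr)=0 .
\end{equation}
If $\delta\not\equiv0$, Lemma~\ref{lem:positive} with $a=|\delta|$ and $\zeta=|\delta|\nabla V$ would make the marginals stationary. Hence $\delta=0$.

\emph{Case (b).} This is Theorem~\ref{thm:eternal} below, with $\omega=\M$.

\emph{Case (c).} After relabeling, $\delta\ge0$. Lemma~\ref{lem:positive} applied to \eqref{eq:residual} gives $\delta=0$.

\emph{Case (d).} By case (a), we may assume that $\M=\R^d$. The planar case is proved in Appendix~\ref{app:plane}. If $d=1$, then \eqref{eq:residual} says that $\delta p_t'+p_t\gamma$ equals a constant $J_t$. By dominated convergence,
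\[
J_t\int\chi=\frac1R\int p_t\bigl(\gamma\chi_R-(\delta\chi_R)'\bigr)\longrightarrow0 .
\]
So $J_t=0$, and hence $|\delta|p_t'+p_t\sgn(\delta)\gamma=0$. Lemma~\ref{lem:positive} gives $\delta=0$.

\emph{The potential.} Now $D_1=D_2=D$, and \eqref{eq:residual} becomes $\nabla\cdot(Dp_1\nabla\Phi)=0$ with $\Phi=V_1-V_2$. We test against $\chi_R\arctan\Phi$ and use the linear growth of $\nabla\Phi$:
\[
\int\chi_R\,Dp_1\frac{|\nabla\Phi|^2}{1+\Phi^2}\le\frac\pi2\int Dp_1|\nabla\Phi||\nabla\chi_R|\le C\int_{|x|\ge R}p_1\longrightarrow0 .
\]
Therefore $\nabla\Phi=0$.
\end{proof}

Constant diffusivities always satisfy (c), so Theorem~\ref{thm:main} contains \eqref{eq:previous}. In case (a), the gradient-flow structure enters through \eqref{eq:flip}. Once the potentials agree, the residual flux vanishes wherever $\delta$ does, so its sign can be reversed on $\{\delta<0\}$ without creating sources.

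Case (b) rests on a different mechanism, which needs no structure on the drift and uses only local observations. Where two diffusivities differ, the marginals obey a transport equation. This equation can be run backward in time, and the next lemma spreads the resulting extension to the whole space. The lemma is proved in Appendix~\ref{app:radius}.

\begin{lemma}[The radius of analyticity does not depend on location]\label{lem:radius}
Let $f$ be a regular solution on $I$, and let $r(t,B)\in(0,\infty]$ be the radius of convergence in $L^2(B)$ of its Taylor series at $t\in I$. Then $r(t,B)=r(t)$ is the same for all balls $B$.
\end{lemma}

\begin{theorem}[Ambiguous diffusivity forces eternal marginals]\label{thm:eternal}
Suppose that the marginals of two admissible SDEs agree on an open set $\omega$ for all $t\in\mathcal T$. If the marginals $(p_t)$ of the first SDE are not eternal, then $D_1=D_2$ on $\omega$.
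\end{theorem}

\begin{proof}
Suppose that $\delta(x_0)\ne0$ for some $x_0\in\omega$. Let $I=(t_*,\infty)$ be the largest interval to which $p$ extends as a regular solution of the first equation, so that $t_*\le0$. We must show that $t_*=-\infty$.

By analytic continuation, $p$ solves both Fokker--Planck equations on $I\times\omega$. Eliminating $\Delta p$ between them gives
\begin{equation}\label{eq:transport}
\delta\,\partial_tp=N\cdot\nabla p+c_*p,\qquad N=D_1\beta_2-D_2\beta_1,\quad c_*=D_1c_2-D_2c_1 .
\end{equation}
Setting $t=1$ and dividing by $p_1>0$ shows that $c_*$ agrees almost everywhere on $\omega$ with a continuous function. With this representative, \eqref{eq:transport} holds pointwise.

Near $x_0$ the field $v=N/\delta$ is Lipschitz. Choose balls $B\Subset B'$ around $x_0$, with $\overline{B'}\subset\omega\cap\{\delta\ne0\}$. Choose $s_0>0$ so that the flow $\phi_s$ of $v$ maps $B$ into $B'$ for $|s|\le s_0$. Integrating \eqref{eq:transport} along characteristics gives
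\[
p_{t+s}(x)=\exp\Bigl(\int_0^s\frac{c_*}{\delta}(\phi_u(x))\dd u\Bigr)\,p_t(\phi_s(x)),\qquad x\in B,\quad |s|\le s_0,\quad t,\,t+s\in I.
\]
Since $\phi_s$ is bi-Lipschitz, the right side is the image of $p_t$ under a bounded operator $L^2(B')\to L^2(B)$ that does not depend on $t$. Differentiating in $t$ gives $r(t+s,B)\ge r(t,B')$. By Lemma~\ref{lem:radius}, this says that $r(t+s)\ge r(t)$. As $s$ may have either sign, $r$ equals a constant $r_*\in(0,\infty]$ on $I$.

If $t_*$ were finite, we could choose $t\in I$ with $t-t_*<r_*$. The Taylor series at $t$ would converge on the disc of radius $r_*$, in $L^2$ of every ball. By Lemma~\ref{lem:bootstrap}, it would extend $p$ past $t_*$ as a regular solution, a contradiction.
\end{proof}

The proofs of cases (b) and (c) do not use the form of the drift until the last step. That step also applies to drifts $b_i=-\nabla\Psi_i$, with $\Phi=\Psi_1-\Psi_2$ and the weight $p_1$ in place of $Dp_1$. Thus a released population, as in Example~\ref{ex:basic}, also determines $\nabla\Psi$ and $\sigma(\cdot)^2$ among admissible SDEs $\mathrm dX_t=-\nabla\Psi(X_t)\dd t+\sigma(X_t)\dd W_t$. Case (a) fails for that class, as Example~\ref{ex:torus} shows.

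Finally, \cite[Corollary 3.3]{guan} uses three marginals at random times to select an SDE \eqref{eq:constant} from countably many candidates with smooth potentials and a common initial distribution. For a non-stationary population, one marginal is enough, and neither side condition is needed.

\begin{cor}[Identifiability from one marginal]\label{cor:one}
Let $\mathcal S$ be a countable set of gradient-flow SDEs, each with its own initial distribution. Suppose that the true SDE lies in $\mathcal S$ and has non-stationary marginals. Suppose also that these marginals are recurrent, or that they are not eternal, or that all diffusivities in $\mathcal S$ are constant. If $t$ is drawn from an atomless distribution on $(0,\infty)$, then almost surely no other member of $\mathcal S$ has marginal $p_t$ at time $t$.
\end{cor}

\begin{proof}
Fix another member of $\mathcal S$, and consider the set of times at which its marginal equals the true one. If this set accumulated in $(0,\infty)$, it could serve as $\mathcal T$. The two initial distributions would then agree, and so would the coefficients, by Theorem~\ref{thm:main}. Hence the set is countable. Its union over $\mathcal S$ is countable too, and so has probability zero.
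\end{proof}

\section{RELATED WORKS}

\paragraph{Identifiability theory for population dynamics.}
Recovery of a gradient drift when the diffusivity is known is due to Hashimoto et al.\ \cite{hashimoto} and Lavenant et al.\ \cite{lavenant}. The last step in the proof of Theorem~\ref{thm:main} is a version of their result. Joint identifiability was characterized for linear SDEs in \cite{appex} and for \eqref{eq:constant} in \cite{guan}, from which we take the residual equation. Nguyen and Malysheva \cite{nguyen} study non-gradient drifts with known constant diffusivity.

The closest result for state-dependent noise is that of Yu and Li \cite{yuli}, who allow general drifts and full diffusion matrices. They show that the SDE is identified if, for a dense set of points $x$, the vectors $(p_t,\nabla p_t,\nabla^2p_t)(x)$ span a space of dimension $1+d+d(d+1)/2$. For sufficiently smooth coefficients, they prove that this holds for a comeager set of initial densities. Their class of models is larger than ours, and neither theorem implies the other. Their condition fails for radially symmetric populations in $d\ge2$, and for equilibria perturbed by a single eigenmode. Theorem~\ref{thm:main}(a) covers both when the process is confined.

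\paragraph{Coefficient identification from interior data.}
Recovering a diffusion coefficient from an interior solution, when the rest of the equation is known, is a classical problem \cite{kitamura,richter,alessandrini,bachmayr}. The sign reversal \eqref{eq:flip} is a form of Alessandrini's device \cite{alessandrini} of integrating separately over the sets where the difference of the coefficients is positive and negative. Combining two second-order equations into a transport equation is familiar from photoacoustic imaging \cite{bal}. The ratio computation in Lemma~\ref{lem:positive} is the usual relative entropy argument for stationary Fokker--Planck equations; see \cite[Chapter 4]{bkrs}.

\paragraph{Analyticity and unique continuation.}
Dong and Zhang \cite{dong} prove pointwise analyticity in time for solutions of the heat equation with Gaussian growth. Lemma~\ref{lem:regular}(i) is a statement of the same kind for unbounded Lipschitz drifts. Lemma~\ref{lem:radius} imitates the deduction of Liouville's theorem from Hadamard's three-circle theorem, using Carleman weights that go back to Protter \cite{protter}.

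\section{CONCLUSIONS}

For a confined gradient flow, allowing the diffusivity to vary in space costs nothing in identifiability. Any departure from equilibrium determines the landscape and the whole diffusivity field. Without confinement, the same conclusion holds for every population whose marginals cannot be continued to the infinite past.

\paragraph{Limitations and future work.}
Theorem~\ref{thm:main} leaves one case open: marginals that are both non-recurrent and eternal, with $D_1-D_2$ changing sign, in dimension $d\ge3$ or in the plane with non-smooth coefficients. Such marginals exist, for example for Brownian motion started from a density with compactly supported Fourier transform. We know of no counterexample in this case. The restriction to isotropic noise cannot be removed (Example~\ref{ex:aniso}). Our results concern exact marginals, and give no stability estimate or finite-sample rate.

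\appendix

\section{THEORETICAL BACKGROUND}

\subsection{Regularity of Marginals}\label{app:regular}

\begin{lemma}[Elliptic bootstrap]\label{lem:bootstrap}
Let $z\mapsto f_z$ be holomorphic on a disc, with values in the finite complex measures on $B$, for every ball $B$. If $\partial_zf=\Ls f$ in the sense of distributions, then $f$ is holomorphic on the same disc with values in $W^{2,q}(B)$, for all $B$ and all $q<\infty$. In particular, this applies to solutions that do not depend on $z$.
\end{lemma}

\begin{proof}
We have $\Delta(Df)=\nabla\cdot(bf)+\partial_zf$, and $\partial_zf$ is holomorphic in every space in which $f$ is. Recall that $b$ is Lipschitz and $1/D\in C^{1,1}$. Interior estimates for the Laplacian therefore improve measures to $L^q_{\rm loc}$ for $1\le q<d/(d-1)$. For $1<q<\infty$, they improve $L^q_{\rm loc}$ to $W^{1,q}_{\rm loc}$ and then to $W^{2,q}_{\rm loc}$. By Sobolev embedding, any finite exponent is reached in finitely many steps. Each estimate is linear and applies to the Taylor coefficients, so holomorphy is preserved.
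\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(i) Let $\M=\R^d$ and fix $t>0$. The constants $c_0,C>0$ below depend only on $t$, $d$ and the coefficients. Let $B_n$ be the ball of radius $n$ about the origin, let $T_n=\inf\{s\ge0:|X_s|\ge n\}$, and let $p^n_s=\mathbb P(X_s\in\cdot\,,\ T_n>s)$. We bound $p^n$ at complex times, bound $p-p^n$ at real times, and interpolate.

\emph{Complex times.} The measures $p^n_s$ evolve by the Dirichlet semigroup $S^n$ of $\Ls$ on $B_n$. This semigroup is associated with the form
\[
\mathfrak a(u,w)=\int_{B_n}\bigl(D\nabla u+u(\nabla D-b)\bigr)\cdot\nabla\overline w,\qquad u,w\in H_0^1(B_n).
\]
The field $\nabla D-b$ has bounded divergence and is $O(n)$ on $B_n$. Hence
\begin{align*}
\operatorname{Re}\mathfrak a(u,u)&\ge(\inf D)\|\nabla u\|_2^2-C\|u\|_2^2,\\
|\operatorname{Im}\mathfrak a(u,u)|&\le Cn\|u\|_2\|\nabla u\|_2\le\operatorname{Re}\mathfrak a(u,u)+Cn^2\|u\|_2^2 .
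\end{align*}
By the second line, $S_z^n$ is holomorphic on $L^2(B_n)$ for $|\arg z|<\pi/4$, with norm at most $e^{Cn^2|z|}$ \cite[Theorem IX.1.24]{kato}. The first line, $L^1$ contractivity and Nash's inequality \cite{nash} give $\|S^n_{t/2}\|_{L^1\to L^2}\le C$, uniformly in $n$. By duality and the Feller property of the killed process, $\|p^n_{t/2}\|_2\le C$ for every initial distribution. Therefore $p_z^n=S^n_{z-t/2}\,p^n_{t/2}$ is holomorphic near the disc $|z-t|\le t/4$, and
\begin{equation}\label{eq:complex}
\|p_z^n\|_2\le Ce^{Cn^2}\qquad\text{for }|z-t|\le t/4 .
\end{equation}

\emph{Real times.} Let $|b(x)|\le K(1+|x|)$, and put $M=\sup_{s\le2t}\bigl|\int_0^s\sqrt{2D(X_u)}\dd W_u\bigr|$. For $s\le2t$, Gronwall's inequality, run backward from time $s$, gives
\[
\sup_{u\le s}|X_u|\le\bigl(|X_s|+2Kt+2M\bigr)e^{2Kt}.
\]
Fix a ball $B$. For $n\ge n_0(B)$, the event $\{X_s\in B,\ T_n\le s\}$ thus forces $M\ge ne^{-2Kt}/4$. Since $D$ is bounded, the exponential martingale inequality yields
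\begin{equation}\label{eq:real}
|p_s-p_s^n|(B)\le Ce^{-c_0n^2}\qquad\text{for }s\le2t,\ n\ge n_0(B).
\end{equation}

\emph{Interpolation.} The function $\log\|p_z^{n+1}-p_z^n\|_{L^1(B)}$ is subharmonic in $z$. On each of the upper and lower halves of the disc $|z-t|<t/4$, let $H(z)$ be the harmonic measure of the real diameter. By \eqref{eq:complex}, \eqref{eq:real} and the maximum principle,
\[
\log\|p_z^{n+1}-p_z^n\|_{L^1(B)}\le C_B+n^2\bigl(C(1-H(z))-c_0H(z)\bigr).
\]
Now $H(z)\to1$ as $z\to t$. So there is $\eta>0$, independent of $B$, such that the right side is at most $C_B-c_0n^2/2$ for $|z-t|<\eta$. On this disc, $p_z^n$ converges uniformly in $L^1(B)$ to a holomorphic extension of $p$. Lemma~\ref{lem:bootstrap} shows that $p$ is regular.

On $\T^d$, the first step applies to the form on $H^1(\T^d)$, and no truncation is needed. In both cases, strict positivity follows from the parabolic Harnack inequality.

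(ii) Suppose that $f_{t_0}=0$ on a ball $B$. Since $\Ls$ is local, induction gives $\partial_t^kf_{t_0}=0$ on $B$ for all $k$. By analyticity, $f=0$ on $I\times B$. We now use the unique continuation theorem of Saut and Scheurer \cite[Theorem 1.1]{saut}. It concerns second-order parabolic equations with $C^1$ leading coefficients and locally bounded lower-order coefficients, on a connected spatial domain. It states that a solution in $L^2_{\rm loc}(I;H^2_{\rm loc})$ that vanishes on $I\times B$ vanishes everywhere.
\end{proof}

\subsection{The Radius of Analyticity}\label{app:radius}

We use H\"ormander's Carleman estimate for the Laplacian; see \cite[Section 3]{lerousseau}. Let $U$ be a bounded open set, and let $\varphi$ be smooth near $\overline U$ with $\nabla\varphi\ne0$. Assume that, on $\overline U$,
\[
\nabla^2\varphi(\xi,\xi)+\nabla^2\varphi(\nabla\varphi,\nabla\varphi)>0\qquad\text{whenever }\xi\perp\nabla\varphi\text{ and }|\xi|=|\nabla\varphi| .
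\]
Then there are $C,\tau_0$ such that, for all $\tau\ge\tau_0$ and all $w\in H^2$ with compact support in $U$,
\[
\tau^{3/2}\|e^{\tau\varphi}w\|_2+\tau^{1/2}\|e^{\tau\varphi}\nabla w\|_2\le C\|e^{\tau\varphi}\Delta w\|_2 .
\]
For $\varphi=|x|^{-\alpha}$, the expression in the hypothesis equals $\alpha^2|x|^{-\alpha-2}|\nabla\varphi|^2$. So the estimate holds on any annulus, for every $\alpha>0$. The principal part of $\Ls$ is $D\Delta$, and its other coefficients are locally bounded. For large $\tau$ we may absorb the lower-order terms and obtain
\begin{equation}\label{eq:carleman}
\tau^{3/2}\|e^{\tau\varphi}w\|_2\le C\|e^{\tau\varphi}\Ls w\|_2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Any ball is contained in a concentric enlargement of any other. So it suffices to prove $r(t,B_{\rho'})\ge r(t,B_\rho)$ for concentric balls with radii $\rho<\rho'$. We translate their center to the origin.

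Put $a_j=\partial_t^jf_t$, so that $\Ls a_j=a_{j+1}$. Let $\eta$ be the radius of the disc about $t$ in the definition of regularity. Choose $0<r_1<r(t,B_\rho)$ and $0<r_0<\min(\eta,r_1)$, and fix $R>\rho'$ and $\alpha>0$. Constants may depend on all these choices, but not on $j$, $k$ or $\tau$. We have
\[
\|a_j\|_{H^1(B_{\rho/2})}\le Cj!\,r_1^{-j},\qquad \|a_j\|_{H^1(B_{2R})}\le Cj!\,r_0^{-j}.
\]
The second bound is Cauchy's estimate. The first follows from $r_1<r(t,B_\rho)$ and Caccioppoli's inequality, which bounds the left side by $C(\|a_j\|_{L^2(B_\rho)}+\|a_{j+1}\|_{L^2(B_\rho)})$.

Let $\psi$ be a smooth cutoff supported in $\{\rho/4<|x|<2R\}$ and equal to $1$ on $\{\rho/2\le|x|\le R\}$. Put $\varphi=|x|^{-\alpha}$, $\varphi_1=(\rho/4)^{-\alpha}$ and $\varphi_0=R^{-\alpha}$, and define
\[
A_j=\|e^{\tau\varphi}\psi a_j\|_2,\qquad E_j=j!\bigl(e^{\tau\varphi_1}r_1^{-j}+e^{\tau\varphi_0}r_0^{-j}\bigr).
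\]
We have $\Ls(\psi a_j)=\psi a_{j+1}+[\Ls,\psi]a_j$. The commutator has order one and is supported in the two shells where $\psi$ varies. Thus \eqref{eq:carleman} gives
\begin{equation}\label{eq:recursion}
A_j\le\epsilon\,(A_{j+1}+E_j),\qquad\epsilon=C\tau^{-3/2}.
\end{equation}
For a large integer $k$, take $\tau=k\log(r_1/r_0)/(\varphi_1-\varphi_0)$. The two terms of $E_k$ are then equal, and $\epsilon=O(k^{-3/2})$. Iterating \eqref{eq:recursion} from $j=k$ to $j=2k-1$ gives
\[
A_k\le\epsilon^kA_{2k}+\sum_{j=k}^{2k-1}\epsilon^{\,j-k+1}E_j .
\]
In this range $E_{j+1}\le(2k/r_0)E_j$, so the sum is at most $E_k$ for large $k$. Also $A_{2k}\le Ce^{\tau\varphi_1}(2k)!\,r_0^{-2k}$ and $(2k)!\le k!\,(2k)^k$. Hence $\epsilon^kA_{2k}\le k!\,(Ck^{-1/2})^k\le E_k$ for large $k$. Altogether,
\[
A_k\le2E_k=4\,k!\,e^{\tau\varphi_1}r_1^{-k}.
\]
Since $\varphi\ge(\rho')^{-\alpha}$ on $B_{\rho'}\setminus B_{\rho/2}$, it follows that
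\[
\|a_k\|_{L^2(B_{\rho'}\setminus B_{\rho/2})}\le4\,k!\,r_1^{-k}(r_1/r_0)^{\theta k},\qquad
\theta=\frac{(\rho/4)^{-\alpha}-(\rho')^{-\alpha}}{(\rho/4)^{-\alpha}-R^{-\alpha}} .
\]
Together with the bound on $B_{\rho/2}$, this gives $r(t,B_{\rho'})\ge r_1(r_0/r_1)^\theta$. The numbers $r_0$ and $r_1$ do not depend on $R$ or $\alpha$. Letting $R\to\infty$ and then $\alpha\to0$ sends $\theta$ to $0$, so $r(t,B_{\rho'})\ge r_1$. Finally, let $r_1\uparrow r(t,B_\rho)$.
\end{proof}

\section{IDENTIFIABILITY IN THE PLANE}\label{app:plane}

Here we finish case (d) of Theorem~\ref{thm:main} by proving that $\delta=0$ when $\M=\R^2$ and the coefficients are smooth. The marginals are then smooth for $t>0$.

\begin{proof}
On $\Omega=\{\delta\ne0\}$, define $v=N/\delta$ and
\[
\mathcal Y=v\cdot\nabla+c_*/\delta,\qquad \mathcal R=\delta^{-1}(\Ls_1-\Ls_2)=\Delta+\text{lower-order terms}.
\]
We have $\mathcal Rp_t=0$, and $\mathcal Yp_t=\partial_tp_t$ by \eqref{eq:transport}. Therefore $[\mathcal R,\mathcal Y]p_t=0$ as well. The second-order part of this commutator corresponds to the quadratic form $Q(\xi)=2\sum_{i,j}(\partial_iv_j)\xi_i\xi_j$. There are two possibilities.

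\emph{First, suppose that $Q$ is not a multiple of $|\xi|^2$ at some point of $\Omega$.} Then the same holds on a disc $B\subset\Omega$. A real quadratic form that vanishes at $(1,\pm i)$ is a multiple of $|\xi|^2$, so $Q$ and $|\xi|^2$ are coprime at each point of $B$. The four polynomials $\xi_j|\xi|^2$ and $\xi_jQ$, $j=1,2$, are thus a basis of the cubic forms in two variables.

Differentiating the equations $\mathcal Rf=0$ and $[\mathcal R,\mathcal Y]f=0$ therefore expresses every third derivative of $f$ as a smooth linear combination of derivatives of order at most two. By uniqueness for linear ODEs along rays, a solution on $B$ is determined by its derivatives of order at most two at the center. So the restrictions $p_t|_B$, $t>0$, span a finite-dimensional space. By Lemma~\ref{lem:regular}(ii), so do the $p_t$ themselves. A bounded subset of a finite-dimensional subspace of $L^1$ is tight. Hence the marginals are recurrent, and case (a) applies.

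\emph{Otherwise, $Q$ is a multiple of $|\xi|^2$ throughout $\Omega$.} These are the Cauchy--Riemann equations for $v=v_1+iv_2$. Regard $N$ as complex valued, and let $U=\{N\ne0\}$. On $U$, the smooth function $\delta/N$ is holomorphic where $\delta\ne0$, and also in the interior of $\{\delta=0\}$. By continuity of its derivatives, it is holomorphic on all of $U$. So on each component of $U$, either $\delta$ vanishes identically or its zeros are isolated. In both cases, $\varsigma=\sgn\delta$ is constant on the component outside a discrete set.

A segment that joins two components of $U$ meets $\{N=0\}$. Therefore $\varsigma N$ agrees almost everywhere with a locally Lipschitz field. Its gradient is $\varsigma\nabla N$ almost everywhere: this is clear on $U$, and both gradients vanish almost everywhere on $\{N=0\}$.

Since $\beta_1-\beta_2=\gamma+\nabla\delta$, we have $N=\delta\beta_2-D_2(\gamma+\nabla\delta)$. So the residual flux is
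\[
j:=\delta\nabla p_t+p_t\gamma=\delta\Bigl(\nabla p_t+\frac{p_t\beta_2}{D_2}\Bigr)-\frac{p_t}{D_2}N-p_t\nabla\delta .
\]
For the first two terms, multiplication by $\varsigma$ commutes with the divergence. For the third, Kato's inequality gives $\nabla\cdot(p_t\nabla|\delta|)\ge\varsigma\,\nabla\cdot(p_t\nabla\delta)$, as one sees by approximating $|\delta|$ with $\sqrt{\delta^2+\epsilon}$. Therefore $\nabla\cdot(\varsigma j)\le\varsigma\,\nabla\cdot j=0$.

Thus $\mu=-\nabla\cdot(\varsigma j)$ is a nonnegative measure. By \eqref{eq:cutoff},
\[
\int\chi_R\dd\mu=\int p_t\bigl(\varsigma\gamma\cdot\nabla\chi_R-\nabla\cdot(|\delta|\nabla\chi_R)\bigr)\longrightarrow0 ,
\]
so $\mu=0$. This says that $\nabla\cdot(|\delta|\nabla p_t+p_t\varsigma\gamma)=0$ for all $t>0$, and Lemma~\ref{lem:positive} gives $\delta=0$.
\end{proof}

\section{NON-IDENTIFIABILITY EXAMPLES}

For constant noise, being a gradient flow and having a gradient drift are the same condition. For state-dependent noise they differ, and the second is not enough for \eqref{eq:new}.

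\begin{ex}[Gradient drift with multiplicative noise]\label{ex:torus}
On $\T^2$ there is a one-parameter family of admissible SDEs
\[
\mathrm dX_t=-\nabla\Psi_\varepsilon(X_t)\dd t+\sqrt{2D_\varepsilon(X_t)}\dd W_t ,
\]
with smooth coefficients and pairwise different diffusivities, that all share the same non-stationary marginals.
\end{ex}

\begin{proof}
Use coordinates $(x,y)$, with primes denoting derivatives in $x$. For $\lambda\in[0,1)$, put
\[
z=\tfrac32+\cos x,\qquad \psi=\sqrt{1-\lambda\cos x},\qquad g=\tfrac32\psi-\psi'\sin x .
\]
Since $0\le\lambda\sin^2x\le2(1-\lambda\cos x)$, we have $\frac12\psi\le g\le\frac32\psi$. The integral
\[
G(\lambda)=\int_{-\pi}^{\pi}\frac{\frac32-2\cos x}{g(x)}\dd x
\]
is continuous in $\lambda$, and $G(0)=2\pi$. As $\lambda\to1$, the integrand stays bounded away from $x=0$. Near $x=0$, the numerator is close to $-\frac12$ and the integral of $1/\psi$ diverges. So $G(\lambda)\to-\infty$, and we may fix $\lambda$ with $G(\lambda)=0$.

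For small $|\varepsilon|$, define
\[
m=zg,\qquad k=z^2\psi+\varepsilon z\sin x>0,\qquad J=\tfrac54\varepsilon,\qquad
D_\varepsilon=\frac km,\qquad b_\varepsilon=\Bigl(\frac{k'-J}{m},\,0\Bigr).
\]
The function $(z^2\psi)'/m$ is odd, and $(z\sin x)'-\frac54=-z(\frac32-2\cos x)$. So the first component of $b_\varepsilon$ has integral $-\varepsilon G(\lambda)=0$ over a period. Hence $b_\varepsilon=-\nabla\Psi_\varepsilon$ for a smooth function $\Psi_\varepsilon$ on $\T^2$.

The Fokker--Planck operator satisfies $\Ls_\varepsilon(mu)=\nabla\cdot(k\nabla u)+J\partial_xu$. Taking $u=1$ gives $\Ls_\varepsilon m=0$. Taking $u=z^{-1}\cos y$ gives
\begin{align*}
\Ls_\varepsilon(g\cos y)&=\Bigl[(\psi\sin x)'-z\psi+\varepsilon\,\frac{\sin x}{z^2}\Bigl(2z\cos x+\sin^2x+\tfrac54-z^2\Bigr)\Bigr]\cos y\\
&=-g\cos y,
\end{align*}
because $2z\cos x+\sin^2x-z^2=1-(z-\cos x)^2=-\frac54$. Therefore
\[
p_t(x,y)\ \propto\ g(x)\Bigl(\tfrac32+\cos x+\tfrac14e^{-t}\cos y\Bigr),\qquad t\ge0,
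\]
is a positive, non-stationary flow of marginals for every small $\varepsilon$.
\end{proof}

These marginals are recurrent. They are also eternal, as Theorem~\ref{thm:eternal} requires. Our last example, a version of the ``Gaussian pancake'' of \cite{appex}, shows that the noise must be isotropic in both (a) and (b).

\begin{ex}[Anisotropic noise]\label{ex:aniso}
On $\R^2$, let $A=\operatorname{diag}(1,\alpha)$ with $\alpha>0$, and let $\mathrm dX_t=-AX_t\dd t+\sqrt{2A}\dd W_t$. This is the gradient flow of $V=|x|^2/2$ with matrix mobility $A$. Start the first coordinate at $0$ and the second from $\mathcal N(0,1)$. The marginals $\mathcal N(0,1-e^{-2t})\otimes\mathcal N(0,1)$ are non-stationary, recurrent and not eternal, yet they do not depend on $\alpha$.
\end{ex}

\end{document}
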